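\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Differential Privacy of Sign Random Projections:\\
A Short Proof for Smooth Flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li and Li (2023) showed that the signs of random projections can be
released with pure differential privacy (DP) even if signs far from zero are
almost never flipped. Their algorithms are \textbf{DP-SignRP-RR-smooth} and
\textbf{DP-SignOPORP}, and their proof is a nested case analysis of two
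neighboring inputs. We prove the same theorem, for the same algorithms and the
same $\epsilon$, in a few lines.

\vspace{0.1in}
\noindent The idea is to look at the \emph{reciprocal} of the probability of an
output bit. It is a sum of two exponentials, and passing to a neighboring input
moves each exponent by at most the budget of that bit. Sign changes, level
changes and empty bins need no separate treatment, and no outside theorem is used.

\vspace{0.1in}
\noindent As a supplement, we shorten the proof of their $(\epsilon,\delta)$
guarantee for the baseline \textbf{DP-SignRP-RR}, using a known argument that
also removes the dimension from its calibration.
\end{abstract}

\section{Introduction}\label{sec:intro}

Short binary codes are a convenient way to store and compare user vectors, but
a code can disclose attributes of the vector behind it. Differential
privacy~\citep{dwork2006} limits such disclosure by requiring that one attribute
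have little influence on the distribution of the code. This note is about why one
particular way of randomizing the code meets that requirement.

\subsection{Sign Random Projections (SignRP) and OPORP}

For $u\in\mathbb R^p$, SignRP~\citep{goemans1995,charikar2002} records the signs of
\begin{equation}\label{eq:rp}
 x=\frac1{\sqrt k}W^Tu,\qquad W\in\mathbb R^{p\times k}\text{ with iid }N(0,1)\text{ entries}.
\end{equation}
OPORP~\citep{li2023oporp}, a form of count-sketch~\citep{charikar2004}, instead
draws a partition of the $p$ coordinates into equal bins $I_1,\dots,I_k$ and a
vector $w\in\{-1,1\}^p$, and computes
\begin{equation}\label{eq:oporp}
 x_j=\sum_{i\in I_j}w_iu_i,\qquad j=1,\dots,k.
\end{equation}

\subsection{Smooth Flipping and Other Private Binary Mechanisms}

Randomized response (RR)~\citep{warner1965} flips a bit with a fixed probability.
Motivated by smooth sensitivity~\citep{nissim2007}, \citet{li2023dp,li2023smooth}
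flip $\sign(x_j)$ with probability $1/(e^{\gamma L_j}+1)$ instead. Here $\gamma$
is the budget of one bit, and the level $L_j$ is $|x_j|$, rescaled and rounded up.
Their central result is that the resulting algorithms are $\epsilon$-DP
\citep[Theorems 4.7 and 4.8]{li2023dp}. We know of no proof of it other than theirs.

Several neighboring mechanisms have been analyzed. Smooth flipping is a two-outcome
exponential mechanism~\citep{mcsherry2007}, with a score of the inverse sensitivity
type~\citep{asi2020}, but the general theorem for such mechanisms gives only
$2\epsilon$. \citet{jang2024} and \citet{jin2025} study signs perturbed by logistic
noise, which corresponds to leaving $L_j$ unrounded. \citet{doliveira2021} and
\citet{torkamani2023} determine optimal mechanisms for one binary query. Their
balanced rule errs with probability $e^{-\gamma d}/(e^\gamma+1)$ at distance $d$
from the boundary, so it is a different rule from the one considered here.

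\subsection{A Proof Through Reciprocals: Summary of Results}

\begin{itemize}
\item In Section~\ref{sec:smooth}, we prove Theorems 4.7 and 4.8 of
\citet{li2023dp} together, from the definition of DP. The algorithms and the
statement are theirs. Our contribution is the proof by identity~\eqref{eq:key}.

\item In Section~\ref{sec:rr}, which the main proof does not use, we derive their
Theorem 4.1 on DP-SignRP-RR by the method of \citet{fernandes2021}.
\end{itemize}
Their results on additive noise, utility and individual DP are separate statements
and are not treated here.

\section{Preliminaries}\label{sec:pre}

Data vectors are nonzero elements of $[-1,1]^p$, and $\|\cdot\|$ is the Euclidean
norm. We fix $\beta>0$ and set $\sign(0)=1$. A prime marks a quantity computed
from $u'$ in place of $u$, with the same projection.

\begin{definition}[$\beta$-adjacency]
Data vectors $u,u'$ are neighbors if they agree outside one coordinate $i$ and
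$|u_i-u_i'|\le\beta$.
\end{definition}

\begin{definition}[Differential privacy~\citep{dwork2006}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\Pr(\mathcal M(u)\in O)\le e^\epsilon\Pr(\mathcal M(u')\in O)+\delta$ for all
neighbors $u,u'$ and all events $O$. We write $\epsilon$-DP for $(\epsilon,0)$-DP.
\end{definition}

The projection is public and is drawn independently of the data. For a code
$\tilde s\in\{-1,1\}^k$, it therefore suffices to fix the projection and show
\begin{equation}\label{eq:goal}
 \Pr(\tilde s=y)\le e^\epsilon\Pr(\tilde s'=y)\qquad\text{for all }y\in\{-1,1\}^k.
\end{equation}
Summing over $y$ gives $\epsilon$-DP for that projection. Averaging over the
projection then gives $\epsilon$-DP for the joint release of the projection and
the code.

\section{DP-SignRP and DP-SignOPORP with Smooth Flipping}\label{sec:smooth}

\subsection{The Algorithms}

\begin{algorithm}[h]
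\textbf{Input:} Rescaled projections $z\in\mathbb R^k$, budget per bit $\gamma>0$, level function $\ell$

\textbf{Output:} A code $\tilde s\in\{-1,1\}^k$

Set $L_j=\ell(|z_j|)$ for $j=1,\dots,k$

Independently for each $j$, set
$\tilde s_j=\begin{cases}
\sign(z_j)&\text{with probability } e^{\gamma L_j}/(e^{\gamma L_j}+1),\\
-\sign(z_j)&\text{with probability } 1/(e^{\gamma L_j}+1)
\end{cases}$
\caption{Sign flipping by levels}\label{alg:flip}
\end{algorithm}

The three algorithms in question \citep[Algorithms 7 and 8]{li2023dp} are the
following instances of Algorithm~\ref{alg:flip}, where
\[
 \ell_{\rm sm}(t)=\max\{\lceil t\rceil,0\},\qquad
 \ell_{\rm rr}(t)=\min\{\ell_{\rm sm}(t),1\}.
\]
\begin{center}
\begin{tabular}{lcccc}
\toprule
Algorithm & $x$ & $z_j$ & $\ell$ & $\gamma$\\
\midrule
DP-SignRP-RR-smooth & \eqref{eq:rp} & $x_j/(\beta\max_h|W_{hj}|)$ & $\ell_{\rm sm}$ & $\epsilon/k$\\
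DP-SignOPORP-RR-smooth & \eqref{eq:oporp} & $x_j/\beta$ & $\ell_{\rm sm}$ & $\epsilon$\\
DP-SignOPORP-RR & \eqref{eq:oporp} & $x_j/\beta$ & $\ell_{\rm rr}$ & $\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
If $x_j=0$, then $L_j=0$ and $\tilde s_j$ is a fair coin, as Li and Li prescribe
for an empty bin. The first algorithm is defined whenever $W$ has no zero column,
which holds almost surely.

Both level functions satisfy
\begin{equation}\label{eq:level}
 \ell(t)=0\ \text{ for }t\le0,\qquad\qquad
 |\ell(t)-\ell(t')|\le1\ \text{ for }|t-t'|\le1.
\end{equation}
The second property holds because $t\le t'+1$ implies
$\lceil t\rceil\le\lceil t'\rceil+1$, and truncation does not increase differences.

\subsection{The Privacy Guarantee}

\begin{theorem}[{\citealp[Theorems 4.7 and 4.8]{li2023dp}}]\label{thm:main}
For every $\epsilon>0$ and every realization of the projection, the three
algorithms above are $\epsilon$-DP.
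\end{theorem}

\begin{proof}
For every $y\in\{-1,1\}^k$ and every $j$,
\begin{equation}\label{eq:key}
 \boxed{\ \frac1{\Pr(\tilde s_j=y_j)}=e^{\gamma\ell(-y_jz_j)}+e^{-\gamma\ell(y_jz_j)}.\ }
\end{equation}
This restates the flipping rule: as $\ell$ vanishes on $(-\infty,0]$, both sides
equal $1+e^{-\gamma L_j}$ for $y_j=\sign(z_j)$ and $e^{\gamma L_j}+1$ for
$y_j=-\sign(z_j)$.

Now replace $u$ by a neighbor $u'$ that differs in coordinate $i$. Each $z_j$ is
linear in $u$ with coefficients of absolute value at most $1/\beta$, so
$|z_j-z_j'|\le1$. By~\eqref{eq:level}, each of the two terms in~\eqref{eq:key} is
multiplied by at most $e^\gamma$, and hence so is their sum. That is,
\[
 \Pr(\tilde s_j=y_j)\le e^\gamma\Pr(\tilde s_j'=y_j).
\]
The bits are independent, so we multiply over $j$. For SignRP there are $k$
factors $e^{\epsilon/k}$. For OPORP only the bin containing $i$ can change, so
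there is one factor $e^\epsilon$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{remark}[Other projections]
The proof applies to any $\ell\ge0$ satisfying~\eqref{eq:level} and any $z=A^Tu$
with $|A_{ij}|\le1/\beta$. It gives $d\gamma$-DP if each row of $A$ has at most $d$
nonzero entries. This covers $t$ repetitions of OPORP ($d=t$, $\gamma=\epsilon/t$).
It also covers SignRP without the factor $1/\sqrt k$, which is the scaling used
in the proof of Theorem 4.7 of \citet{li2023dp}.
\end{remark}

\begin{remark}[Nothing is lost]
Let $u$ have a single nonzero entry, equal to $\min\{1,\beta/2\}$, and let $u'=-u$.
Then $z'=-z$ and every nonzero $z_j$ has level $1$. For $y_j=\sign(z_j)$,
inequality~\eqref{eq:goal} is an equality for both OPORP algorithms, and almost
surely for SignRP.
\end{remark}

\noindent\textbf{Comparison with the original proof.}
\citet{li2023dp} distinguish $L_j\ge2$ from $L_j=1$. Within these cases they branch
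on the level of the neighbor, on the output bit, and on whether the two true signs
agree, and they compute the resulting ratios one at a time. For OPORP they add a
calculation for bins equal to zero. The proof above never asks how $z_j$ and $z_j'$
lie relative to each other or to zero, beyond $|z_j-z_j'|\le1$. One termwise
comparison replaces all these calculations.

\vspace{0.1in}
\noindent\textbf{Comparison with the exponential mechanism.}
The usual short argument for a logistic or two-outcome exponential mechanism bounds
the privacy loss by the change in the log-odds. Here the log-odds of the output $1$
are $\gamma(\ell(z_j)-\ell(-z_j))$. Between $z_j=-\frac12$ and $z_j'=\frac12$ they
change by $2\gamma$. That argument therefore gives $2\epsilon$, unless sign changes
are split off and checked by hand. Identity~\eqref{eq:key} places $\ell(z_j)$ and
$\ell(-z_j)$ in different summands, so we pay for the larger of their two changes
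rather than for their total.

\section{DP-SignRP-RR: A Dimension-Free Calibration}\label{sec:rr}

The baseline DP-SignRP-RR \citep[Algorithm 6]{li2023dp} assumes $\|u\|\ge m\ge\beta$
for all data vectors. It flips each sign of~\eqref{eq:rp} independently with the
fixed probability $1/(e^\gamma+1)$. For $0<\delta<1$, put $r=\beta/m$,
$\lambda=\log(1/\delta)$ and
\[
 N(q)=\min\Big\{k,\ qk+\tfrac12\big(\lambda+\sqrt{\lambda^2+8qk\lambda}\big)\Big\}.
\]
Li and Li take $\gamma=\epsilon/N(F)$, where
\[
 F=\int_0^\infty 2p\,[2\Phi(t)-1]^{p-1}\,[2\Phi(rt)-1]\,\phi(t)\,dt
\]
and $\phi,\Phi$ are the standard normal density and distribution function. As in
their theorem, the probability $\delta$ below includes the draw of $W$.

We use two standard facts. A standard Gaussian vector gives different signs to two
vectors at angle $\theta$ with probability $\theta/\pi$~\citep{goemans1995}. A
binomial variable $D$ with mean at most $\mu$ satisfies the Chernoff bound
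$\Pr(D\ge\mu+a)\le\exp(-a^2/(2\mu+a))$ for $a>0$. The idea of analyzing RR on hash
bits through this binomial count is taken from
\citet[Theorem 1 and Proposition 5]{fernandes2021}. We add only the bound on the
angle and the comparison with $F$.

\begin{theorem}\label{thm:rr}
If $q\ge\frac1\pi\arcsin r$ and $\gamma=\epsilon/N(q)$, then releasing
$(W,\tilde s)$ is $(\epsilon,\delta)$-DP. The choice $q=F$ satisfies this condition,
which gives Theorem 4.1 of \citet{li2023dp}.
\end{theorem}

\begin{proof}
Let $\theta$ be the angle between neighbors $u$ and $u'$. Since
$\|u-u'\|\le r\|u\|$, we have $u^Tu'\ge(1-r)\|u\|^2\ge0$, so $\theta\le\pi/2$. The
distance from $u$ to the line spanned by $u'$ is $\|u\|\sin\theta\le\|u-u'\|$. Hence
$\theta\le\arcsin r$.

The number $D$ of indices with $\sign(x_j)\ne\sign(x_j')$ is thus binomial with mean
at most $\mu=qk$. The number $a=\frac12(\lambda+\sqrt{\lambda^2+8\mu\lambda})$ solves
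$a^2=\lambda(2\mu+a)$, and $D\le k$ always, so $\Pr(D>N(q))\le\delta$. Given $W$, only
these $D$ bits change their distribution, each by a ratio of at most $e^\gamma$.
So~\eqref{eq:goal} holds for every $W$ with $D\le N(q)$. Summing over $y$ and
averaging over $W$ proves the first claim.

For the second, let $G_0,\dots,G_p$ be iid $N(0,1)$. The maximum of
$|G_1|,\dots,|G_p|$ has density $2p[2\Phi(t)-1]^{p-1}\phi(t)$ on $t>0$, so
\[
 F=\Pr\Big(|G_0|<r\max_{1\le i\le p}|G_i|\Big)\ge\Pr(|G_0|<r|G_1|)
 =\frac2\pi\arctan r\ge\frac r2\ge\frac1\pi\arcsin r.
\]
Here we used the rotation invariance of $(G_0,G_1)$, and then the concavity of
$\arctan$ and the convexity of $\arcsin$ on $[0,1]$.
\end{proof}

\noindent\textbf{Comparison with the original calibration.}
\citet{li2023dp} count the signs that \emph{some} neighbor of $u$ could change. This
leads to maxima of correlated Gaussians and to the integrals in their appendix. DP
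compares one pair of inputs at a time, so that larger count is not needed, and we
make no claim about it. For $r=0.1$, $k=512$ and $\delta=10^{-6}$,
Theorem~\ref{thm:rr} allows $N(q)<46$ in every dimension. They report a value of
about $200$ at $p=1024$.

\section{Conclusion}

Under smooth flipping, the reciprocal of the probability of an output bit is a sum
of two terms, each stable up to a factor $e^\gamma$ between neighbors. This fact
gives the exact privacy guarantee of DP-SignRP-RR-smooth and of both versions of
DP-SignOPORP. To certify another level function for these algorithms, one only has
to check the two properties in~\eqref{eq:level}.

\begin{thebibliography}{99}

\bibitem[Asi and Duchi(2020)]{asi2020}
Hilal Asi and John C. Duchi.
Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

\bibitem[Charikar(2002)]{charikar2002}
Moses Charikar.
Similarity estimation techniques from rounding algorithms.
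In \emph{STOC}, pages 380--388, 2002.

\bibitem[Charikar et~al.(2004)]{charikar2004}
Moses Charikar, Kevin Chen, and Martin Farach-Colton.
Finding frequent items in data streams.
\emph{Theor. Comput. Sci.}, 312(1):3--15, 2004.

\bibitem[D'Oliveira et~al.(2021)]{doliveira2021}
Rafael G. L. D'Oliveira, Muriel M\'edard, and Parastoo Sadeghi.
Differential privacy for binary functions via randomized graph colorings.
arXiv:2102.05172, 2021.

\bibitem[Dwork et~al.(2006)]{dwork2006}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, pages 265--284, 2006.

\bibitem[Fernandes et~al.(2021)]{fernandes2021}
Natasha Fernandes, Yusuke Kawamoto, and Takao Murakami.
Locality sensitive hashing with extended differential privacy.
In \emph{ESORICS}, 2021. arXiv:2010.09393.

\bibitem[Goemans and Williamson(1995)]{goemans1995}
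Michel X. Goemans and David P. Williamson.
Improved approximation algorithms for maximum cut and satisfiability problems using
semidefinite programming. \emph{J. ACM}, 42(6):1115--1145, 1995.

\bibitem[Jang et~al.(2024)]{jang2024}
Jonggyu Jang, Seongjin Hwang, and Hyun Jong Yang.
Rethinking DP-SGD in discrete domain: Exploring logistic distribution in the realm
of signSGD. In \emph{ICML}, PMLR 235:21241--21265, 2024.

\bibitem[Jin and Dai(2025)]{jin2025}
Richeng Jin and Huaiyu Dai.
Noisy SIGNSGD is more differentially private than you (might) think.
In \emph{ICML}, PMLR 267:27957--27978, 2025.

\bibitem[Li and Li(2023a)]{li2023dp}
Ping Li and Xiaoyun Li.
Differential privacy with random projections and sign random projections.
arXiv:2306.01751, 2023.

\bibitem[Li and Li(2023b)]{li2023smooth}
Ping Li and Xiaoyun Li.
Smooth flipping probability for differentially private sign random projection
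methods. In \emph{NeurIPS}, 2023.

\bibitem[Li and Li(2023c)]{li2023oporp}
Ping Li and Xiaoyun Li.
OPORP: One permutation + one random projection. arXiv:2302.03505, 2023.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
Frank McSherry and Kunal Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, pages 94--103, 2007.

\bibitem[Nissim et~al.(2007)]{nissim2007}
Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith.
Smooth sensitivity and sampling in private data analysis.
In \emph{STOC}, pages 75--84, 2007.

\bibitem[Torkamani et~al.(2023)]{torkamani2023}
Sahel Torkamani, Javad B. Ebrahimi, Parastoo Sadeghi, Rafael G. L. D'Oliveira, and
Muriel M\'edard. Optimal binary differential privacy via graphs.
arXiv:2310.20486, 2023.

\bibitem[Warner(1965)]{warner1965}
Stanley L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{J. Amer. Statist. Assoc.}, 60(309):63--69, 1965.

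\end{thebibliography}

\end{document}
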